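# A short convergence proof for the improved deep cut ellipsoid method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the linear convergence of the improved deep cut ellipsoid method of Beck and Sabach, for a convex objective with an $L(f)$-Lipschitz gradient on $\mathbb R^n$, $n\ge2$, and a closed convex feasible set. The proof follows one quantity, $\det(\mathbf I+t\mathbf P_k)$, where $\mathbf P_k$ is the matrix of the current ellipsoid. It gives a complexity bound for all backtracking parameters, in terms of an upper bound $M$ on the accepted Lipschitz estimates. The published bound follows, with its constants, when $M\le2L(f)$, and for any $M$ when the tolerance is small enough. An example shows that the published statement is false without some such condition.

*Keywords:* Ellipsoid method; Deep cuts; Gradient mapping; Potential function

## 1. Introduction

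### 1.1. Short review of the ellipsoid update

This note concerns the problem

$$(\mathrm P):\qquad \min\{f(\mathbf x):\mathbf x\in X\},$$

where $X\subseteq\mathbb R^n$ is closed and convex, $f$ is convex, and the optimal value $f^*$ is attained. An ellipsoid method encloses an optimal solution in the sets

$$E_k=\{\mathbf x:(\mathbf x-\mathbf c_k)^T\mathbf P_k^{-1}(\mathbf x-\mathbf c_k)\le1\},\qquad \mathbf c_0=\mathbf 0,\quad \mathbf P_0=R^2\mathbf I .$$

At iteration $k$ it selects a cut $\langle\mathbf g_k,\mathbf x-\mathbf c_k\rangle+h_k\le0$ with $h_k\ge0$. Writing

$$\omega_k=\sqrt{\mathbf g_k^T\mathbf P_k\mathbf g_k},\quad \alpha_k=\frac{h_k}{\omega_k},\quad \mathbf v_k=\frac{\mathbf P_k\mathbf g_k}{\omega_k},\quad \sigma_k=\frac{2(1+n\alpha_k)}{(n+1)(1+\alpha_k)},\quad \delta=\frac{n^2}{n^2-1},$$

it then sets

$$\mathbf c_{k+1}=\mathbf c_k-\frac{1+n\alpha_k}{n+1}\mathbf v_k,\qquad \mathbf P_{k+1}=\delta(1-\alpha_k^2)\left(\mathbf P_k-\sigma_k\mathbf v_k\mathbf v_k^T\right).\tag{1.1}$$

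These formulas require $n\ge2$, which we assume throughout. We use only the defining property of the update (see [4]): if $\mathbf P_k\succ\mathbf 0$ and $0\le h_k<\omega_k$, then

$$\mathbf P_{k+1}\succ\mathbf 0\quad\text{and}\quad\{\mathbf x\in E_k:\langle\mathbf g_k,\mathbf x-\mathbf c_k\rangle+h_k\le0\}\subseteq E_{k+1}.\tag{1.2}$$

If $h_k\ge\omega_k$, which includes the case $\mathbf g_k=\mathbf 0$, the update degenerates and the method stops.

### 1.2. The assumptions and the result

Beck and Sabach [1] introduced the improved deep cut ellipsoid (IDCE) method, whose cuts come from projected gradient steps. We study it under the following assumption.

**Assumption 1.** The function $f$ is convex and differentiable on $\mathbb R^n$, its gradient is Lipschitz with constant $L(f)>0$, and (P) has an optimal solution $\mathbf x^*$ with $\|\mathbf x^*\|\le R$.

In [1] all optimal solutions must have norm at most $R/2$. The conditions on $f$ are written there over $X$, but the method and its analysis use them at infeasible points, so we state them over $\mathbb R^n$.

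Let $\ell_m$ be the best objective value among the feasible iterates $\mathbf x_0,\dots,\mathbf x_m$ defined in Section 2. The main result of [1], Theorem 3.1 there, asserts that

$$0<\varepsilon<\frac{L(f)R^2}{2}\quad\text{and}\quad m>n(n+1)\ln\frac{2L(f)R^2}{\varepsilon}\qquad\Longrightarrow\qquad \ell_m-f^*\le\varepsilon.\tag{1.3}$$

The argument in [1] tries to place inside $E_m$ a sublevel set of $f$ composed with the projected gradient step. It then inscribes a ball in that set and compares volumes.

**Main question:** can the rate be obtained directly from the update (1.1), knowing only that the single point $\mathbf x^*$ survives the cuts?

It can. We show that, for a suitable $t>0$, the number $\det(\mathbf I+t\mathbf P_k)$ decreases geometrically as long as the error exceeds $\varepsilon$. Since this number is at least $1$, no inscribed set is needed. Under Assumption 1, an $\varepsilon$-optimal point is thus found within

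$$\left\lceil n^2\ln\left(1+\frac{2MR^2}{(n-1)\varepsilon}\right)\right\rceil$$

iterations, where $M$ bounds the Lipschitz estimates accepted by the method (Theorem 3.1).

This gives (1.3) whenever $M\le2L(f)$, which covers both a known Lipschitz constant and backtracking by doubling from an underestimate. For arbitrary backtracking parameters it gives (1.3) for all sufficiently small $\varepsilon$ (Corollary 3.1). No such condition appears in [1], but one is necessary: Section 4 shows that (1.3) is false for unrestricted parameters.

### 1.3. Related work

Elementary rate proofs for the classical deep cut method were given by Frenk, Gromicho and Zhang [6] and by Frenk and Gromicho [5]. Rodomanov and Nesterov [11] analyze ellipsoid-type methods through traces and determinants.

Potentials that are bounded below by construction are also known. Liu, Paes Leme and Schneider [9] use the volume of a set enlarged by a ball, and Gollapudi et al. [7] apply that potential to cutting-plane methods. Our determinant is an algebraic analogue of it. Closest to our argument are those of Lamperski, Freund and Todd [8] and Todd [12] for linear inequalities. Their potentials are products of widths of the ellipsoid, or of bounds on these widths, truncated from below.

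The observation added here is that the depth of the IDCE cut pays for the enlargement: $\det(\mathbf I+t\mathbf P_k)$ decreases at least as fast as $\det\mathbf P_k$ does under neutral cuts.

## 2. The IDCE method

### 2.1. The gradient mapping and the method

Let $P_X$ be the orthogonal projection onto $X$. For $L>0$ put $T_L(\mathbf x)=P_X\left(\mathbf x-\frac1L\nabla f(\mathbf x)\right)$. The method of [1] takes the gradient mapping $L(\mathbf x-T_L(\mathbf x))$ at the current center as the normal of its cut.

> **The IDCE method.** *Input:* $L_{-1}>0$ and $\eta>1$. For $k=0,1,2,\dots$:
>
> **A.1.** Let $L_k$ be the first of $L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\dots$ for which $\mathbf x_k=T_{L_k}(\mathbf c_k)$ satisfies
> $$f(\mathbf x_k)\le f(\mathbf c_k)+\langle\nabla f(\mathbf c_k),\mathbf x_k-\mathbf c_k\rangle+\frac{L_k}{2}\|\mathbf x_k-\mathbf c_k\|^2.\tag{2.1}$$
>
> **A.2.** With $\ell_k=\min_{0\le j\le k}f(\mathbf x_j)$, set
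> $$\mathbf g_k=L_k(\mathbf c_k-\mathbf x_k),\qquad h_k=\frac{\|\mathbf g_k\|^2}{2L_k}+f(\mathbf x_k)-\ell_k.\tag{2.2}$$
>
> **B.** Apply the update (1.1).

If the method stops at iteration $k$, we put $\ell_m=\ell_k$ for $m>k$. The descent lemma [3, Proposition A.24] says that (2.1) holds for every trial value that is at least $L(f)$. Hence

$$L_k\le\max\{L_{-1},\eta L(f)\}\quad\text{for all }k.\tag{2.3}$$

### 2.2. The deep cut

The next lemma contains all the convex analysis that we need. Its proof begins by rederiving the standard gradient mapping inequality [2, 10], which is also the starting point of [1].

**Lemma 2.1.** *Under Assumption 1, every iteration of the IDCE method satisfies*

$$\ell_k-f^*\le\omega_k-h_k.$$

*In particular, the method stops only if $\ell_k=f^*$.*

**Proof.** Since $\mathbf x_k$ is the projection of $\mathbf c_k-\nabla f(\mathbf c_k)/L_k$ onto $X$, we have $\langle\mathbf g_k-\nabla f(\mathbf c_k),\mathbf x^*-\mathbf x_k\rangle\le0$. Subtracting the convexity inequality $f^*\ge f(\mathbf c_k)+\langle\nabla f(\mathbf c_k),\mathbf x^*-\mathbf c_k\rangle$ from (2.1) therefore gives

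$$f(\mathbf x_k)-f^*\le\langle\mathbf g_k,\mathbf x_k-\mathbf x^*\rangle+\frac{\|\mathbf g_k\|^2}{2L_k}=\langle\mathbf g_k,\mathbf c_k-\mathbf x^*\rangle-\frac{\|\mathbf g_k\|^2}{2L_k}.$$

By (2.2), this reads

$$h_k+\ell_k-f^*\le\langle\mathbf g_k,\mathbf c_k-\mathbf x^*\rangle.\tag{2.4}$$

As $\ell_k\ge f^*$, the point $\mathbf x^*\in E_0$ satisfies every cut, so $\mathbf x^*\in E_k$ by (1.2). The Cauchy–Schwarz inequality now bounds the right-hand side of (2.4) by $\omega_k$. □

## 3. Complexity analysis

### 3.1. Decrease of determinants

The following property of the update (1.1) does not involve $f$ or $X$.

**Lemma 3.1.** *Let $t>0$, $\mathbf P_k\succ\mathbf 0$ and $0\le h_k<\omega_k$. If*

$$\|\mathbf g_k\|^2\le(n-1)\,t\,h_k(\omega_k-h_k),\tag{3.1}$$

*then $\det(\mathbf I+t\mathbf P_{k+1})<e^{-1/n}\det(\mathbf I+t\mathbf P_k)$.*

**Proof.** Omit the index $k$ and put $\mathbf Q=\mathbf I+t\mathbf P$. Since $h(\omega-h)=\omega^2\alpha(1-\alpha)\le\omega^2\alpha/(1+\alpha)$, condition (3.1) gives

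$$\mathbf g^T\mathbf Q\mathbf g=t\omega^2+\|\mathbf g\|^2\le t\omega^2\,\frac{1+n\alpha}{1+\alpha}=\frac{n+1}{2}\,t\sigma\omega^2 .$$

By the Cauchy–Schwarz inequality, $\omega^2=(\mathbf v^T\mathbf g)^2\le(\mathbf v^T\mathbf Q^{-1}\mathbf v)(\mathbf g^T\mathbf Q\mathbf g)$. Hence

$$t\sigma\,\mathbf v^T\mathbf Q^{-1}\mathbf v\ge\frac{2}{n+1}.$$

Because $\delta>1$ and $\mathbf P-\sigma\mathbf v\mathbf v^T\succ\mathbf 0$, the update (1.1) satisfies $\mathbf I+t\mathbf P_{k+1}\preceq\delta(\mathbf Q-t\sigma\mathbf v\mathbf v^T)$. Taking determinants,

$$\frac{\det(\mathbf I+t\mathbf P_{k+1})}{\det\mathbf Q}\le\delta^n\left(1-t\sigma\,\mathbf v^T\mathbf Q^{-1}\mathbf v\right)\le\delta^n\,\frac{n-1}{n+1}.$$

The last expression is the classical factor for a neutral cut. It equals $e^{-n\varphi(1/n)}$, where $\varphi(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=2/(1-s^2)>2$ on $(0,1)$, we have $\varphi(1/n)>1/n^2$. □

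### 3.2. Complexity bound

**Theorem 3.1.** *Let $n\ge2$ and let Assumption 1 hold. Run the IDCE method with any $L_{-1}>0$ and $\eta>1$, and let $M$ be an upper bound on the estimates $L_k$, for instance $M=\max\{L_{-1},\eta L(f)\}$. Then for every $\varepsilon>0$ and every $m$ with*

$$m+1\ge n^2\ln\left(1+\frac{2MR^2}{(n-1)\varepsilon}\right)\tag{3.2}$$

*we have $\ell_m-f^*\le\varepsilon$.*

**Proof.** Suppose that $\ell_m-f^*>\varepsilon$, and put $t=\frac{2M}{(n-1)\varepsilon}$. For every $k\le m$, Lemma 2.1 gives $\omega_k-h_k>\varepsilon$. Together with (2.2), this yields

$$\|\mathbf g_k\|^2\le2Mh_k=(n-1)\,t\,h_k\,\varepsilon\le(n-1)\,t\,h_k(\omega_k-h_k).$$

Thus Lemma 3.1 applies for $k=0,\dots,m$, and

$$1\le\det(\mathbf I+t\mathbf P_{m+1})<e^{-(m+1)/n}(1+tR^2)^n,$$

which contradicts (3.2). □

It remains to compare (3.2) with the published constant.

**Corollary 3.1.** *In the setting of Theorem 3.1, put $b=\frac14+\frac{M}{(n-1)L(f)}$. The implication (1.3) holds in each of the following cases:*

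(i) *$M\le2L(f)$;*

(ii) *$M$ is arbitrary and $\varepsilon\le2L(f)R^2b^{-n}$.*

**Proof.** Assume the hypotheses of (1.3), and put $y=2L(f)R^2/\varepsilon>4$. The right-hand side of (3.2) is at most $n^2\ln(by)$, whereas $m+1>1+(n^2+n)\ln y$. It therefore suffices to check that

$$n^2\ln b\le1+n\ln y.$$

In case (ii) this follows from $y\ge b^n$. In case (i) the right-hand side exceeds $1+2\ln4>3.7$. The left-hand side is at most $4\ln\frac94<3.3$ for $n=2$, at most $9\ln\frac54<2.1$ for $n=3$, and negative for $n\ge4$. □

**Remark 3.1.** By (2.3), case (i) applies whenever $L_{-1}\le2L(f)$ and $\eta\le2$. It applies for every $\eta$ when $L(f)\le L_{-1}\le2L(f)$, since then $L_k\equiv L_{-1}$. If $M\le\frac34(n-1)L(f)$, then $b\le1$, and case (ii) covers the whole range of $\varepsilon$ in (1.3).

## 4. An example

We finally show that (1.3) can fail when the accepted estimates are much larger than $L(f)$.

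**Example 4.1.** Let $n=2$, $R=1$, $L_{-1}=1$ and

$$a=2-\sqrt3,\qquad X=\{a\}\times\mathbb R,\qquad \mathbf x^*=\left(a,\tfrac25\right),\qquad f(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf x^*\|^2,\quad 0<\mu\le1.$$

Then $L(f)=\mu$, $L_k\equiv1$, and the unique optimal solution $\mathbf x^*$ has norm less than $R/2$. We claim that, for each fixed $m$,

$$\lim_{\mu\to0^+}\frac{\ell_m-f^*}{\mu}=\frac{2}{25}.\tag{4.1}$$

First run the same formulas with $\mu=0$, so that $\mathbf x_k=P_X(\mathbf c_k)$ and $h_k=\|\mathbf g_k\|^2/2$. We show by induction that $\mathbf P_k$ is diagonal and that $\mathbf c_k=(a\pm aw_k,0)$, where $w_k>0$ is the square root of the first diagonal entry of $\mathbf P_k$. This holds for $k=0$, with $w_0=1$. If it holds for $k$, then

$$\mathbf g_k=(\pm aw_k,0),\qquad \omega_k=aw_k^2,\qquad \alpha_k=\frac a2,\qquad \mathbf v_k=(\pm w_k,0).$$

By (1.1), the matrix $\mathbf P_{k+1}$ is diagonal, and

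$$w_{k+1}=\frac{2-a}{3}\,w_k=\frac{w_k}{\sqrt3},\qquad \mathbf c_{k+1}=\left(a\mp\frac{1-2a}{3}\,w_k,\ 0\right).$$

The identity $1-2a=a(2-a)$ completes the induction. Thus, for $\mu=0$, we have $h_k<\omega_k$ and $\mathbf x_k=(a,0)$ for all $k$.

With $L_k\equiv1$, each iteration depends continuously on $\mu$ and on the earlier iterates as long as $h_k<\omega_k$. Hence, for small $\mu>0$, the method reaches iteration $m$, and $\mathbf x_k\to(a,0)$ as $\mu\to0^+$ for every $k\le m$. This proves (4.1).

Now take $\varepsilon=\mu/20$. The hypotheses of (1.3) hold for every $m\ge23$, since $6\ln40<23$. Yet for any such $m$, (4.1) gives $\ell_m-f^*>\varepsilon$ once $\mu$ is small enough. So no iteration bound depending only on $n$ and $L(f)R^2/\varepsilon$ is valid for all inputs.

Starting from an underestimate does not help if $\eta$ is unrestricted. With $L_{-1}=\mu/2$ and $\eta=2/\mu$, the first trial value fails (2.1) because $\mathbf c_0\notin X$. Then $L_0=1$, and the same run results.

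**Remark 4.1.** The step that fails in [1] is its inclusion (3.6). It asserts that, while $\ell_m-f^*>\varepsilon$, the ellipsoid $E_m$ contains every $\mathbf x\in E_0$ with $f(T_{L(f)}(\mathbf x))\le f^*+\varepsilon$. Its derivation tests the cut at $T_{L(f)}(\mathbf x)$ instead of at $\mathbf x$.

Replacing $L(f)$ by $M$ does not restore the inclusion. In Example 4.1, every mapping $T_L$ sends the whole horizontal chord of $E_0$ through $\mathbf x^*$ to $\mathbf x^*$. This chord is longer than $1.8$, whereas the horizontal width of $E_m$ tends to $2\cdot3^{-m/2}$ as $\mu\to0^+$. The proof of Theorem 3.1 uses no inclusion of this kind.
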